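# Three Regimes of Order-Optimal Scalar Quantization for Estimating Cosine Similarity from Gaussian Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unit vectors are mapped to $k$ Gaussian random projections, every projection is reduced to $b$ bits by the same scalar quantizer, and the cosine similarity $\rho$ is estimated by maximum likelihood. Li, Mitzenmacher and Slawski showed that for a fixed threshold quantizer, the asymptotic ($k\to\infty$) variance is of order $(1-\rho)^{3/2}$ as $\rho\to1$. Without quantization it is of order $(1-\rho)^2$.

We optimize over all measurable scalar quantizers, allowing the quantizer to be tuned to $\rho$. For every $b\ge1$ and $\rho\in[0,1)$, the smallest relative excess over the unquantized variance is, up to absolute constants,
$$\min\Big\{\frac{1}{4^b(1-\rho)},\ \ \frac{b}{4^b}+\frac{(1-\rho)\sqrt b}{2^b}\Big\}.$$
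We also find the optimal order when one quantizer must serve a range of values of $1-\rho$ whose endpoints differ by a factor of at most $2^b$. When $b\to\infty$ and the range is sufficiently close to $\rho=1$, we obtain the exact leading constant.

## 1 Introduction

Random projections give short representations of high-dimensional vectors from which their similarities can be estimated. To save storage, the projections are quantized, either to their signs [6] or to a few bits each [9, 11].

Li, Mitzenmacher and Slawski [10] studied the maximum likelihood estimator (MLE) of the cosine similarity $\rho$ under symmetric $b$-bit quantizers whose cells are intervals. They proved that the Lloyd–Max thresholds are optimal in this class at $\rho=0$. Their Theorem 1 states that the Fisher information of any fixed such quantizer is $\Theta((1-\rho)^{-3/2})$ as $\rho\to1$. The ratio of quantized to unquantized variance is therefore unbounded. That theorem does not say how the loss depends jointly on $b$ and $\rho$, or how much of it is caused by the interval cells.

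Periodic cells are known to help for nearby points. Boufounos [4] introduced them for random projections, and their distance-preserving properties are studied in [5]. The fact that a tuned periodic quantizer restores the order $(1-\rho)^2$ is implicit in that work. Modulo reduction is also standard in distributed source coding [8], where the balance between rounding and wrap-around errors has been analyzed for nested lattices [12].

High-resolution theory describes the loss of Fisher information [14], and the error in computing a function of separately quantized variables [13], for a fixed source distribution. Here the distribution may degenerate as $b$ grows. The bounds in [7] and [2] concern joint coding of many coordinates, with one vector available unquantized.

**Contributions.** We keep the projections and the estimator of [10] and allow arbitrary measurable cells.

- We determine the optimal excess variance up to absolute constants, for every $b$ and every design range of $1-\rho$ with endpoint ratio at most $2^b$. The main step is a lower bound valid for all scalar quantizers.
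- We identify three regimes. Thresholds attain the optimal order in the first and periodic quantizers in the third. In between, it is attained by combining a coarse threshold code with a fine periodic code.
- As $b\to\infty$ inside the third regime, we find the exact constant and show that periodic quantizers attain it.

**Outline.** Section 2 states the results, Section 3 describes the quantizers, and Section 4 concludes. The proofs are in Sections A–D.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $K=2^b$. Logarithms are natural, $\phi$ is the standard normal density, and $|B|$ is the Lebesgue measure of a set $B$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Scalar quantizers, the variance of the MLE, and implications

Let $v,v'$ be unit vectors with $\langle v,v'\rangle=\rho\in[0,1)$. Their projections onto $k$ independent standard Gaussian vectors are i.i.d. copies of a bivariate normal pair $(Z,Z')$ with standard marginals and correlation $\rho$.

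A *$b$-bit scalar quantizer* is any Borel map $Q:\mathbb R\to[K]$. It is a *threshold quantizer* if every cell $Q^{-1}(a)$ is an interval. We observe $k$ copies of $(q,q')=(Q(Z),Q(Z'))$ and denote the Fisher information of one copy by $I(\rho;Q)$.

Suppose $Q$ is not almost everywhere constant. The Hermite expansions of the cell indicators show that $\mathbf P_\rho(q=q')$ is strictly increasing on $[0,1]$, with positive derivative on $(0,1)$. Classical multinomial theory [3] then gives
$$\sqrt k\,(\hat\rho_{\rm MLE}-\rho)\Rightarrow N\big(0,\,1/I(\rho;Q)\big),\qquad \rho\in(0,1).$$
As in [10], we measure accuracy by the inverse information and refer to it as the variance. Without quantization the information is $I_\infty(\rho)=(1+\rho^2)/(1-\rho^2)^2$. Define the *excess variance*
$$\mathcal E(Q,\rho)=\frac{I_\infty(\rho)}{I(\rho;Q)}-1 .$$
In this notation, Theorem 1 of [10] says that $\mathcal E(Q,\rho)=\Theta((1-\rho)^{-1/2})$ for each fixed symmetric threshold quantizer. For comparison with our main result, we first record bounds that are uniform in $b$.

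**Proposition 1.** *For all $b\ge1$ and $\rho\in[0,1)$, every $b$-bit threshold quantizer satisfies*
$$\mathcal E(Q,\rho)\ge c\min\Big\{1,\frac1{4^b(1-\rho)}\Big\}.$$
*There is a $b$-bit threshold quantizer with $\mathcal E(Q,\rho)\le C/(4^b(1-\rho))$ whenever $4^b(1-\rho)\ge C$.*

A quantizer has to be chosen before $\rho$ is known, so we consider a design range. For $\varepsilon\in(0,1]$ and $\Lambda\ge1$, let
$$\mathcal E_b^*(\varepsilon,\Lambda)=\inf_Q\ \sup_{\varepsilon/\Lambda\,\le\,1-\rho\,\le\,\varepsilon}\mathcal E(Q,\rho),$$
where the infimum is over all $b$-bit scalar quantizers. The case $\Lambda=1$ is the optimum at the single similarity $\rho=1-\varepsilon$.

**Theorem 1.** *Let $b\ge1$, $\varepsilon\in(0,1]$ and $1\le\Lambda\le2^b$, and put $J=2^b/\sqrt\Lambda$. Then, with absolute constants,*
$$\mathcal E_b^*(\varepsilon,\Lambda)\ \asymp\ \min\Big\{\frac1{\varepsilon J^2},\ \ \frac b{J^2}+\frac{\varepsilon\sqrt b}{J}\Big\}. \tag{1}$$

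**Theorem 2.** *In the setting of Theorem 1, let $b\to\infty$, with $\varepsilon$ and $\Lambda$ depending on $b$ in such a way that $\varepsilon=o(\sqrt b/J)$. Then*
$$\mathcal E_b^*(\varepsilon,\Lambda)=\Big(\frac{16}3+o(1)\Big)\frac{\log J}{J^2}.$$
*This value is attained by quantizers of the form $z\mapsto\lfloor z/\Delta\rfloor \bmod 2^b$.*

**Implications.** For $\Lambda=1$, Theorem 1 gives the following regimes.

| Range of $1-\rho$ | Optimal excess variance | Order attained by |
|---|---|---|
| $[\,b^{-1/4}2^{-b/2},\ 1\,]$ | $\asymp 4^{-b}/(1-\rho)$ | thresholds |
| $[\,\sqrt b\,2^{-b},\ b^{-1/4}2^{-b/2}\,]$ | $\asymp(1-\rho)\sqrt b\,2^{-b}$ | two-part code |
| $(\,0,\ \sqrt b\,2^{-b}\,]$ | $\asymp b\,4^{-b}$ | periodic code |

The optimal excess stays bounded as $\rho\to1$, and its order is largest at an intermediate similarity:
$$\sup_{0\le\rho<1}\ \inf_Q\ \mathcal E(Q,\rho)\asymp b^{1/4}2^{-3b/2}.$$
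In particular, the usual high-resolution rate $4^{-b}$ cannot hold uniformly in $\rho$.

Proposition 1 and Theorem 1 also show when interval cells suffice. Along a sequence with $b\to\infty$, the best threshold quantizer has excess variance within a constant factor of the optimum if and only if $(1-\rho)\,b^{1/4}2^{b/2}$ stays bounded away from zero.

Finally, since $\log J\asymp b$, the order in (1) depends on $b$ and $\Lambda$ only through $J$. The ratio of the largest to the smallest distance $\|v-v'\|$ in the design range is $\sqrt\Lambda$. As long as $\Lambda\le2^b$, each doubling of this ratio costs one bit.

## 3 Choice of the quantizer

For $m\ge1$, let $Q_m$ be the threshold quantizer that divides the range $(-\pi/2,\pi/2)$ of $\arctan z$ into $m$ equal parts. Given a factorization $K=K_1K_2$ and a step $\Delta>0$, the *two-part quantizer* is
$$Q(z)=\big(Q_{K_1}(z),\ \lfloor z/\Delta\rfloor \bmod K_2\big). \tag{2}$$
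It is a threshold quantizer when $K_2=1$ and a periodic quantizer when $K_1=1$.

The score for $\rho$ is a combination of $(Z-Z')^2$ and $(Z+Z')^2$. After both variables are standardized, the second has relative weight of order $1-\rho$. The periodic part of (2) measures the difference accurately but says little about the sum, which is supplied by the threshold part. Balancing the two errors gives $K_1\asymp\max\{1,(\varepsilon J/\sqrt b)^{1/2}\}$.

The lower bound has to exclude every other way of reusing codes. We cut an interval into blocks of length about $\sqrt\varepsilon$ and form a matrix that records how much two blocks share their codes. If little information is lost, the entries of this matrix are small, the larger entries are sparse in each row, and the entries decay away from the diagonal. The total mass of the matrix is bounded below, and comparing these facts gives (1).

## 4 Conclusion

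We have determined the optimal order of the variance lost to scalar quantization, jointly in the bit depth and the similarity. The results concern asymptotic variance, the same quantizer for both vectors, and design ranges with $\Lambda\le2^b$. They do not provide one fixed quantizer with bounded excess variance for all $\rho<1$. We have not determined the leading constants outside the regime of Theorem 2.

# Proofs

## A Preparations

The density of $(Z,Z')$ is
$$p_\rho(x,y)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(x+y)^2}{4(1+\rho)}-\frac{(x-y)^2}{4(1-\rho)}\Big). \tag{3}$$
Put
$$\sigma_\rho^2=2(1-\rho),\qquad \kappa_\rho=\frac{1-\rho}{2(1+\rho)^2},\qquad T_\rho(x,y)=\frac{(x-y)^2}{\sigma_\rho^2}-\kappa_\rho(x+y)^2 .$$
Note that $(1-\rho)/8\le\kappa_\rho\le(1-\rho)/2$. We drop the subscript $\rho$ when it is clear. Define
$$L(Q,\rho)=\min_g\mathbf E_\rho\big[(T(Z,Z')-g(q,q'))^2\big],$$
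and let $g_\rho$ be a minimizer.

**Lemma A.1.** *Let $V_\rho=2+2(1-\rho)^2/(1+\rho)^2\in[2,4]$. Then $L(Q,\rho)\le V_\rho$ and*
$$\mathcal E(Q,\rho)=\frac{L(Q,\rho)}{V_\rho-L(Q,\rho)}.$$
*In particular, $\mathcal E(Q,\rho)\ge L(Q,\rho)/4$, and $\mathcal E(Q,\rho)\le L(Q,\rho)$ whenever $L(Q,\rho)\le1$.*

*Proof.* The variables $Z-Z'$ and $Z+Z'$ are independent and normal, which gives $\operatorname{Var}T=V_\rho$. By (3), the score is $-(T-\mathbf ET)/(2(1-\rho))$. The score of $(q,q')$ is its conditional expectation given $(q,q')$. Hence $I_\infty=V_\rho/(4(1-\rho)^2)$ and $I(\rho;Q)=(V_\rho-L(Q,\rho))/(4(1-\rho)^2)$. ∎

For intervals $B,B'$, let $\ell_\rho(B,B')$ be the Lebesgue average of $(T_\rho(x,y)-g_\rho(Q(x),Q(y)))^2$ over $B\times B'$. For any family of disjoint rectangles $B\times B'$,
$$L(Q,\rho)\ge\sum |B|\,|B'|\,\Big(\inf_{B\times B'}p_\rho\Big)\,\ell_\rho(B,B'). \tag{4}$$
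Given $Q$, $\varepsilon$ and $\Lambda$, we write from now on
$$L=\sup_{\varepsilon/\Lambda\le1-\rho\le\varepsilon}L(Q,\rho),\qquad N=\lfloor\log_4\Lambda\rfloor .$$

**Lemma A.2.** *Let $A\ge1$. Let $\Omega\subset[-A,A]$ be an interval of length at least $1$, tiled by blocks of length $h\in[\sqrt\varepsilon/A,\sqrt\varepsilon]$. Let $U$ be uniform on $\Omega$. After halving all blocks $l$ times, let $B^{(l)}$ be the piece containing $U$. There is a constant $C_A$, depending only on $A$, such that:*

*(a) $\mathbf E\operatorname{Var}(U\mid Q(U),B^{(l)})\le C_AL\,h^24^{-l}$ for $0\le l\le N$.*

*(b) Some function of $(Q(U),B^{(0)})$ equals $B^{(N)}$ with probability at least $1-C_ANL^{1/3}$.*

*Proof.* Put $h_l=h2^{-l}$, $\varepsilon_l=\varepsilon4^{-l}$ and $\rho=1-\varepsilon_l$. This $\rho$ is in the design range, and $\sqrt{\varepsilon_l}/A\le h_l\le\sqrt{\varepsilon_l}$. For each piece $B$ of length $h_l$, (3) gives $p_\rho\ge c_A/h_l$ on $B\times B$, where $c_A>0$ depends only on $A$. By (4),
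$$\sum_Bh_l\,\ell_\rho(B,B)\le C_AL .$$

Fix $B$. Let $X,X'$ be uniform on $B$, have the same code, and be conditionally independent given that code. For each $y$,
$$\mathbf E\big(T(X,y)-g_\rho(Q(X),Q(y))\big)^2\ge\tfrac12\mathbf E\big(T(X,y)-T(X',y)\big)^2 .$$
The function $y\mapsto T(X,y)-T(X',y)$ is affine, with slope at least $|X-X'|/\varepsilon_l$ in absolute value. Averaging over $y\in B$ therefore gives
$$\ell_\rho(B,B)\ge\frac{h_l^2}{24\varepsilon_l^2}\mathbf E(X-X')^2\ge\frac{\mathbf E\operatorname{Var}(X\mid Q(X))}{12A^4h_l^2}.$$
Summing over $B$ proves (a). In particular, $L>0$.

Given $(Q(U),B^{(l)})$, guess that $B^{(l+1)}$ is the half containing $\mathbf E[U\mid Q(U),B^{(l)}]$. Let $s>0$. If the guess is wrong, then $U$ is either within $sh_l$ of the midpoint of $B^{(l)}$ or at least $sh_l$ from this conditional mean. By (a), this has probability at most $2s+C_AL/s^2$. Take $s=L^{1/3}$, compose the $N$ guesses, and apply a union bound to obtain (b). ∎

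The next lemma relies on both vectors having the same quantizer. Its proof uses the standard inequality between trace and rank, familiar from Alon's lower bound for dimension reduction [1].

**Lemma A.3.** *For every finite measure $\Gamma$ on $\mathbb R^2$ with bounded support,*
$$\iint\big(T(x,y)-T(x',y')\big)^2\,\Gamma(dx,dx')\,\Gamma(dy,dy')\ge4\kappa^2\Big(\int(x^2-x'^2)\,\Gamma(dx,dx')\Big)^2 .$$

*Proof.* The symmetric kernel $H((x,x'),(y,y'))=T(x,y)-T(x',y')$ is a linear combination of $x^2-x'^2$, $y^2-y'^2$, $xy$ and $x'y'$. It thus defines a self-adjoint operator of rank at most $4$ on $L^2(\Gamma)$. The left side of the claim is the sum of its squared eigenvalues, which is at least $(\operatorname{tr}H)^2/4$. Since $T(x,x)=-4\kappa x^2$, the trace equals $-4\kappa\int(x^2-x'^2)\,d\Gamma$. ∎

## B Proof of Proposition 1

Let $\varepsilon=1-\rho$, $\Lambda=1$ and $n=\lceil\varepsilon^{-1/2}\rceil$. Tile $[1,2)$ by $n$ equal blocks. The blocks and thresholds together cut it into at most $K+n$ intervals. By convexity and Lemma A.2(a) with $A=2$,
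$$\frac1{12(K+n)^2}\le\mathbf E\operatorname{Var}(U\mid Q(U),B^{(0)})\le\frac{CL}{n^2}.$$
The lower bound follows from Lemma A.1.

For the upper bound, let $\hat z$ be the point nearest to $0$ in the closure of the $Q_m$-cell of $z$. Then $|\hat z|\le|z|$ and $|z-\hat z|\le\pi(1+z^2)/m$, so $\|Z-\hat Z\|_4\le C/m$. Hölder's inequality gives
$$\big\|(Z+Z')^2-(\hat Z+\hat Z')^2\big\|_2\le C/m \tag{5}$$
and
$$\big\|(Z-Z')^2-(\hat Z-\hat Z')^2\big\|_2\le C(\sigma_\rho/m+1/m^2).$$
Take $m=K$. If $K\sigma_\rho\ge1$, use $g=T(\hat Z,\hat Z')$, and otherwise use $L(Q,\rho)\le4$. In both cases
$$L(Q_K,\rho)\le\frac C{K^2(1-\rho)}. \tag{6}$$
Lemma A.1 completes the proof. ∎

## C Proof of Theorem 1

Denote the right side of (1) by $R$. Since $\sqrt K\le J\le K$, we have $\log J\asymp b$. Bounding a minimum by a geometric mean gives
$$K^{-2}\le R\le bJ^{-2}+b^{1/4}J^{-3/2}\le CJ^{-17/16}\le CK^{-1/2}. \tag{7}$$

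### C.1 Upper bound

By (6), the quantizer $Q_K$ has $L\le C/(\varepsilon J^2)$.

Next consider (2). Let $K_1$ be the largest power of two not exceeding $\max\{1,(\varepsilon J/\sqrt b)^{1/2}\}$, and set
$$K_2=K/K_1,\qquad P=6\sqrt{2\varepsilon\log K},\qquad \Delta=P/K_2 .$$
Define
$$D=Z-Z',\qquad \tilde D=\Delta\big(\lfloor Z/\Delta\rfloor-\lfloor Z'/\Delta\rfloor\big),\qquad \hat D=\operatorname{dist}(\tilde D,P\mathbb Z). \tag{8}$$
Then $\hat D$ is a function of $(q,q')$, and $|\tilde D-D|\le\Delta$. The map $z\mapsto\operatorname{dist}(z,P\mathbb Z)$ is 1-Lipschitz, is at most $|z|$, and equals $|z|$ for $|z|\le P/2$. Hence
$$|\hat D^2-D^2|\le2|D|\Delta+\Delta^2+D^2\,1\{|D|>P/2\}.$$

Throughout the design range, $D/\sigma_\rho$ is standard normal, $P/(2\sigma_\rho)\ge3\sqrt{\log K}$, and $\Delta/\sigma_\rho\le6\sqrt bK_1/J$. Take $g=\hat D^2/\sigma_\rho^2-\kappa(\hat Z+\hat Z')^2$ and apply (5) with $m=K_1$. This yields
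$$\sqrt{L(Q,\rho)}\le C\Big(\frac\Delta{\sigma_\rho}+\frac{\Delta^2}{\sigma_\rho^2}+\frac1K+\frac\varepsilon{K_1}\Big).$$
The quadratic term can be dropped because $L(Q,\rho)\le4$. The choice of $K_1$ then gives $L\le C(b/J^2+\varepsilon\sqrt b/J)$.

One of the two quantizers therefore has $L\le CR$. By (7), this is at most $1$ once $b$ exceeds an absolute constant $b_0$. Lemma A.1 then gives the upper bound.

For $b\le b_0$, (7) shows that it suffices to bound $\mathcal E_b^*$ by a constant. Let $\omega=\varepsilon^{-1/2}$ and use the one-bit quantizer $\operatorname{sign}\sin(\omega z)$. Its Fourier series converges in Gaussian $L^2$, so
$$\mathbf E_\rho[qq']=\frac{16}{\pi^2}\sum_{j,l\ge1\ \mathrm{odd}}\frac{e^{-\omega^2(j^2+l^2)/2}\sinh(\rho jl\omega^2)}{jl}.$$
Every term increases with $\rho$. For $1-\rho\le\varepsilon$, the term $j=l=1$ has derivative at least $8/(\pi^2e\varepsilon)$. As $\operatorname{Var}(qq')\le1$, the Cramér–Rao inequality gives $I(\rho;Q)\ge c/\varepsilon^2$. In the design range, $I_\infty(\rho)\le\Lambda^2/\varepsilon^2\le4^{b_0}/\varepsilon^2$. The excess variance is thus bounded.

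### C.2 Lower bound

Fix any $Q$. By Lemma A.1, it suffices to prove $L\ge cR$.

Let $n=\lceil\varepsilon^{-1/2}\rceil$ and $h=1/n$. Tile $[1,2)$ by consecutive blocks $B_1,\dots,B_n$ of length $h$, and let $u_i$ be the uniform distribution on $B_i$. Lemma A.2 applies with $A=2$.

If the error bound in part (b) of that lemma exceeds $1/8$, then $L\ge cN^{-3}\ge cb^{-3}\ge cR$ by (7). We may therefore assume that it is at most $1/8$.

Below, $T$, $\kappa$ and $\ell_{ij}=\ell_\rho(B_i,B_j)$ refer to $\rho=1-\varepsilon$.

**Step 1: the matrix of shared codes.** By Lemma A.2 and Chebyshev's inequality, some function of $(Q(U),B^{(0)})$ lies within $C\sqrt L\,h2^{-N}$ of $U$ with probability at least $3/4$. Let $E_0\subset[1,2)$ be the set on which this happens. For every block $i$ and code $a$,
$$u_i\big(E_0\cap Q^{-1}(a)\big)\le\delta:=C\sqrt{L/\Lambda}.$$

On $B_i\times B_j$, (3) gives $p_\rho\ge cn\,e^{-(i-j)^2/2}$. By (4) and Markov's inequality, at least half of the indices $i$ satisfy
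$$\sum_je^{-(i-j)^2/2}\ell_{ij}\le CL. \tag{9}$$
Remove all other blocks from $E_0$. Then remove every code whose remaining part has Lebesgue measure below $1/(8K)$. The resulting set $E$ has $|E|\ge1/8$.

For the remaining codes, put $E_a=E\cap Q^{-1}(a)$, $w_{ia}=u_i(E_a)$ and $M_a=\sum_iw_{ia}$. Then $M_a\ge n/(8K)$, so
$$\frac{w_{ia}}{M_a}\le\theta,\qquad\text{where }\ \theta:=\frac{8K\delta}n\asymp\frac{J\sqrt L}{n}. \tag{10}$$
Define measures on $B_i\times B_j$ and their total masses by
$$\Gamma_{ij}=\sum_a\frac{u_i|_{E_a}\otimes u_j|_{E_a}}{M_a},\qquad G_{ij}=\sum_a\frac{w_{ia}w_{ja}}{M_a}.$$
The measure $\Gamma_{ij}$ is carried by pairs with equal codes. By (10), its marginals are at most $\theta u_i$ and $\theta u_j$. Consequently,
$$G_{ij}\le\theta,\qquad\sum_{i,j}G_{ij}=\sum_aM_a\ge\frac n8 .$$

Call an entry *heavy* if $G_{ij}>1/(16n)$. The heavy entries sum to at least $n/16$, and both indices of a heavy entry satisfy (9).

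**Step 2: heavy entries are sparse.** Put $r=\lceil\frac12\sqrt{\log J}\,\rceil\asymp\sqrt b$. Suppose that $G_{ij}$ and $G_{ij'}$ are heavy and $10\le|j-j'|<r$. For $x,y\in B_i$, $x'\in B_j$ and $y'\in B_{j'}$, the bounds $1/8\le h^2/\sigma_\rho^2\le1/2$ and $\kappa\le1/2$ give
$$T(x',y')-T(x,y)\ge\tfrac{81}8-8-\tfrac12\ge1 .$$

Integrate the square of this difference against $\Gamma_{ij}(dx,dx')\,\Gamma_{ij'}(dy,dy')$. The points $(x,y)$ and $(x',y')$ have the same pair of codes, and hence the same value of $g_\rho$. The marginal bounds and (9) give
$$\frac1{256n^2}\le G_{ij}G_{ij'}\le2\theta^2(\ell_{ii}+\ell_{jj'})\le C\theta^2LJ^{1/8}.$$
By (10) and (7), this implies $L\ge cJ^{-17/16}\ge cR$, as required.

We may thus assume that no such pair exists. Then **any $r$ consecutive entries of a row include at most 10 heavy ones**.

**Step 3: decay away from the diagonal.** For remaining codes $a,a'$, let
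$$\pi_{aa'}=\sum_iu_i|_{E_a}\otimes u_i|_{E_{a'}}.$$
By (10), its mass is $\sum_iw_{ia}w_{ia'}\le\theta M_aM_{a'}$. Writing a variance as half a mean squared difference, we obtain
$$\int\big(T-g_\rho(a,a')\big)^2d\pi_{aa'}\ge\frac1{2\theta M_aM_{a'}}\iint\big(T(x,y)-T(x',y')\big)^2\,\pi_{aa'}(dx,dy)\,\pi_{aa'}(dx',dy').$$
Sum over $a,a'$. By (9), the left sides add up to at most $CnL$. Regrouping the right sides by blocks gives
$$\sum_{i,j}\iint\big(T(x,y)-T(x',y')\big)^2\,\Gamma_{ij}(dx,dx')\,\Gamma_{ij}(dy,dy')\le C\theta nL .$$

If $|i-j|\ge2$, then $x^2-x'^2$ has constant sign on $B_i\times B_j$ and absolute value at least $|i-j|/n$. Also $\kappa\ge1/(8n^2)$. Lemma A.3 now yields
$$\sum_{|i-j|\ge2}(i-j)^2G_{ij}^2\le C\theta n^7L. \tag{11}$$

**Step 4: counting.** By Step 2, $n/16\le10n\theta\lceil n/r\rceil$, so $\theta\ge c\min\{1,r/n\}$. By (10),
$$L\ge c\min\Big\{\frac1{\varepsilon J^2},\frac b{J^2}\Big\}. \tag{12}$$

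If $\theta>1/1280$, then (10) gives $L\ge c/(\varepsilon J^2)\ge cR$. Otherwise let $s=\lfloor1/(640\theta)\rfloor\ge2$. The heavy entries with $|i-j|<sr$ sum to at most $20s\theta n\le n/32$.

Let $F$ index the other heavy entries. They sum to at least $n/32$, and Step 2 gives
$$\sum_F\frac1{(i-j)^2}\le20n\sum_{l\ge s}\frac1{(lr)^2}\le\frac{Cn\theta}{r^2}.$$
By the Cauchy–Schwarz inequality and (11),
$$\Big(\frac n{32}\Big)^2\le\sum_F(i-j)^2G_{ij}^2\ \sum_F\frac1{(i-j)^2}\le\frac{C\theta^2n^8L}{r^2}.$$
Substituting (10) gives $L^2\ge cr^2/(J^2n^4)$, so $L\ge c\,\varepsilon\sqrt b/J$. Together with (12), this proves $L\ge cR$. ∎

## D Proof of Theorem 2

Since $\varepsilon\to0$, we have $V_\rho\to2$ uniformly over the design range. By Lemma A.1, it suffices to show that
$$\inf_QL=\Big(\frac{32}3+o(1)\Big)\frac{\log J}{J^2}.$$
Put $\sigma=\sqrt{2\varepsilon}$ and fix $\eta\in(0,1/2)$. All $o(1)$ terms below refer to $b\to\infty$ with $\eta$ fixed.

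### D.1 Upper bound

Use (2) with $K_1=1$, $P=(4+\eta)\sigma\sqrt{\log J}$ and $\Delta=P/K$. Take $g=\hat D^2/\sigma_\rho^2$, with the notation (8). Uniformly over the design range,
$$\Delta/\sigma_\rho\le\beta:=(4+\eta)\sqrt{\log J}/J\to0 .$$
We bound the three terms of
$$T-g=-\kappa(Z+Z')^2+\frac{\tilde D^2-\hat D^2}{\sigma_\rho^2}+\frac{D^2-\tilde D^2}{\sigma_\rho^2}$$
in $L^2$. The first has norm $O(\varepsilon)=o(\beta)$.

For the second, note that
$$|\tilde D^2-\hat D^2|\le(|D|+\Delta)^2\,1\{|D|>P/2-\Delta\}.$$
Eventually $(P/2-\Delta)/\sigma_\rho\ge(2+\eta/3)\sqrt{\log J}$. The Gaussian tail bound shows that the second term has norm $o(1/J)$.

The third term equals $2D(D-\tilde D)/\sigma_\rho^2+O(\beta^2)$. Given $D$, the variable $Z$ is normal with variance at least $1/2$. Since $\Delta\to0$, the fractional part of $Z/\Delta$ has conditional density $1+o(1)$, uniformly.

For an exactly uniform fractional part, $\tilde D/\Delta$ is an unbiased rounding of $D/\Delta$ to a neighboring integer. Hence
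$$\mathbf E[(D-\tilde D)^2\mid D]=(1+o(1))\,\Delta^2\psi(D/\Delta),$$
where $\psi$ is the 1-periodic extension of $z(1-z)$ from $[0,1]$. The mean of $\psi$ is $1/6$ and $\Delta/\sigma_\rho\to0$. Periodic averaging therefore gives $\mathbf E[(D/\sigma_\rho)^2\psi(D/\Delta)]\to1/6$, uniformly over the range.

It follows that $L\le(\frac23+o(1))\beta^2$. Letting $\eta\to0$ sufficiently slowly proves the upper bound.

### D.2 Lower bound

Consider any sequence of quantizers. Passing to a subsequence, we may assume that $L\le11J^{-2}\log J$. Put
$$h=\eta\sigma,\qquad r=\big\lfloor(4-\eta)\eta^{-1}\sqrt{\log J}\big\rfloor,\qquad B_i=[ih,(i+1)h).$$
Group the blocks into *windows* of $r$ consecutive blocks. The window length $rh$ tends to $0$. Let $\Omega$ be the union of the windows contained in $[-1/\eta,1/\eta]$, and let $U$ be uniform on $\Omega$.

**Step 1: the code and the window determine the block.** Work at $\rho=1-\varepsilon$. Let $B_i^\circ$ be $B_i$ with its last subinterval of length $h/r$ removed. For blocks $i<j$ in the same window of $\Omega$, put
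$$m_{ia}^\circ=|B_i^\circ\cap Q^{-1}(a)|/h,\qquad\alpha_{ij}=\sum_a\min\{m^\circ_{ia},m^\circ_{ja}\},\qquad l=\Big\lceil\frac{i+j}2\Big\rceil+2 .$$
For $x\in B_i^\circ$, $x'\in B_j^\circ$ and $y\in B_l$, we have $x'-x\ge h/r$ and $2y-x-x'\ge2h$. Since $h/\sigma^2\to\infty$, eventually
$$T(x,y)-T(x',y)=(x'-x)\Big(\frac{2y-x-x'}{\sigma^2}+\kappa(x+x'+2y)\Big)\ge\frac{\eta^2}r .$$

Matching points code by code gives a measure of mass $\alpha_{ij}$ on $B_i^\circ\times B_j^\circ$. It is carried by pairs with equal codes, and its marginals are dominated by the uniform distributions on $B_i$ and $B_j$. Integrating the squared difference against this measure and averaging over $y\in B_l$ gives
$$\eta^4r^{-2}\alpha_{ij}\le2\ell_\rho(B_i,B_l)+2\ell_\rho(B_j,B_l).$$

On both rectangles, (3) shows that for large $b$ and some $c_\eta>0$,
$$p_\rho\ge c_\eta h^{-1}e^{-\eta^2(r/2+3)^2/2}\ge h^{-1}J^{-2+\eta/2}.$$
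Here we used $(4-\eta)^2/8<2-\eta/2$. Each rectangle occurs for at most $r$ pairs $i<j$. Summing over all pairs in all windows and using (4), we get
$$h\sum\alpha_{ij}\le2\eta^{-4}r^3J^{2-\eta/2}L=o(1). \tag{13}$$

Nonnegative numbers satisfy $\max_iz_i\ge\sum_iz_i-\sum_{i<j}\min\{z_i,z_j\}$. Within each window, therefore,
$$\sum_a\max_im^\circ_{ia}\ge r-1-\sum_{i<j}\alpha_{ij}.$$
Given the window and the code $a=Q(U)$, guess a block maximizing $m^\circ_{ia}$. By (13), the guess is correct with probability $1-o(1)$.

**Step 2: passage to the finest scale.** Halve all blocks $N$ times. Denote the resulting consecutive intervals by $F_i$, their left endpoints by $x_i$, and their length by $h_1=h2^{-N}$. Put
$$m_{ia}=|F_i\cap Q^{-1}(a)|/h_1,\qquad s_i=\sum_am_{ia}^3 .$$
We have $NL^{1/3}\to0$. By Step 1 and Lemma A.2(b) with $A=1/\eta$, the code and the window determine the interval $F_i$ containing $U$ with probability $1-o(1)$.

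Let $z_W$ be the conditional probability of a correct guess in the window $W$. Then $\sum_a\max_{F_i\subset W}m_{ia}\ge z_Wr2^N$. There are only $K$ codes, so Hölder's inequality gives
$$\sum_{F_i\subset W}s_i\ge\frac{(z_Wr2^N)^3}{K^2}.$$
The average of $z_W\in[0,1]$ tends to $1$, and the window length tends to $0$. Hence
$$\sum_{F_i\subset\Omega}h_1\phi(x_i)\,s_i\ge\Big(\frac{r2^N}K\Big)^2\big(\mathbf P(|Z|\le1/\eta)-o(1)\big). \tag{14}$$

**Step 3: the loss at the highest similarity.** Now work at $\rho=1-\varepsilon/\Lambda$. Put $\eta_1=h_1/\sigma_\rho=\eta\sqrt\Lambda\,2^{-N}\in[\eta,2\eta)$.

Consider $F_i\times F_j$, where at least one factor lies in $\Omega$ and $t=|i-j|$ satisfies $3\le t\le\eta^{-2}$. For large $b$, each partial derivative of $T$ has constant sign on this rectangle and absolute value at least
$$\lambda=2(t-2)h_1/\sigma_\rho^2 .$$

Let $X$ and $Y$ be independent and uniform on non-null sets $F_i\cap Q^{-1}(a)$ and $F_j\cap Q^{-1}(a')$. Among sets of a given measure, an interval minimizes the variance of the uniform distribution. Thus
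$$\operatorname{Var}T(X,Y)\ge\operatorname{Var}\mathbf E[T\mid X]+\operatorname{Var}\mathbf E[T\mid Y]\ge\frac{\lambda^2h_1^2}{12}(m_{ia}^2+m_{ja'}^2).$$
Summing with weights $m_{ia}m_{ja'}$ gives
$$\ell_\rho(F_i,F_j)\ge\tfrac13\eta_1^4(t-2)^2(s_i+s_j).$$

By (3), on the same rectangle,
$$p_\rho\ge(1-o(1))\,\phi(x_i)\,\sigma_\rho^{-1}\phi(\eta_1(t+1)),$$
and $\phi(x_j)/\phi(x_i)\to1$ uniformly. Inequality (4) therefore yields
$$L\ge\Big(\frac23-o(1)\Big)\,\eta_1^2\,S\sum_{F_i\subset\Omega}h_1\phi(x_i)s_i,\qquad S=2\sum_{3\le t\le\eta^{-2}}\eta_1^3(t-2)^2\phi(\eta_1(t+1)).$$
As $\eta\to0$, the Riemann sum $S$ tends to $\int z^2\phi(z)\,dz=1$, uniformly over $\eta_1\in[\eta,2\eta)$.

Finally, insert (14) and note that
$$\frac{\eta_1r2^N}K=\frac{\eta r}J=(4-\eta+o(1))\frac{\sqrt{\log J}}J .$$
Letting first $b\to\infty$ and then $\eta\to0$ gives $\liminf LJ^2/\log J\ge\frac23\cdot16=\frac{32}3$. ∎

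## References

[1] N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 273, 2003.

[2] K. Balasubramanian, S. Bhandari, and S. P. Kasiviswanathan. Query-dependent reading for quantized inner-product estimation: a minimax separation. arXiv:2610.24890, 2026.

[3] M. W. Birch. A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics*, 35, 1964.

[4] P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory*, 58, 2012.

[5] P. Boufounos, S. Rane, and H. Mansour. Representation and coding of signal geometry. *Information and Inference*, 6, 2017.

[6] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[7] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[8] D. Krithivasan and S. S. Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. *IEEE Transactions on Information Theory*, 55, 2009.

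[9] P. Li, M. Mitzenmacher, and A. Shrivastava. Coding for random projections. In *ICML*, 2014.

[10] P. Li, M. Mitzenmacher, and M. Slawski. Quantized random projections and non-linear estimation of cosine similarity. In *NIPS*, 2016.

[11] P. Li and M. Slawski. Simple strategies for recovering inner products from coarsely quantized random projections. In *NIPS*, 2017.

[12] Z. Liu, S. Cheng, A. Liveris, and Z. Xiong. Slepian–Wolf coded nested lattice quantization for Wyner–Ziv coding: high-rate performance analysis and code design. *IEEE Transactions on Information Theory*, 52, 2006.

[13] V. Misra, V. Goyal, and L. Varshney. Distributed scalar quantization for computing: high-resolution analysis and extensions. *IEEE Transactions on Information Theory*, 57, 2011.

[14] H. V. Poor. Fine quantization in signal detection and estimation. *IEEE Transactions on Information Theory*, 34, 1988.
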